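# Counting Separated, Bottleneck-Free Clusters of a Bounded Density in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The clusters of a density $f$ at level $t$ are the connected components of $\mathcal L(t)=\{f\ge t\}$. Neighborhood-graph estimators of their number $k(t)$ need a sample size exponential in the dimension $d$. We consider bounded densities on $[0,1]^d$ whose clusters have mass bounded below, satisfy a Poincaré inequality, and are separated at scale $\delta$, either by a valley of a Lipschitz density or by a nearly empty gap. Their shape is otherwise unrestricted. When the constants in these conditions are known and fixed, we show that the value of one semidefinite program gives $k(t)$ exactly, with high probability, from $d^{O(\delta^{-2}\log^2(2/\delta))}$ observations and in polynomial time. The exponent is optimal up to the logarithmic factor: for suitable fixed constants, small $\delta$ and large $d$, every estimator needs $d^{\Omega(\delta^{-2})}$ observations. In the Lipschitz case, dropping the Poincaré inequality raises the requirement to at least $d^{d/2}$.

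*Index Terms* — Cluster analysis, Level set, Curse of dimensionality, Poincaré inequality, Semidefinite programming, Minimax lower bound.

*AMS Classification:* 62G05, 62G20, 62H30.

## 1 Introduction

Before a population is divided into groups, one has to decide how many groups it contains. Hartigan [12] gave this question a model-free meaning. For a density $f$ and a level $t>0$, the clusters are the connected components of
$$\mathcal L(t)=\{x: f(x)\ge t\},$$
and the quantity to be estimated is their number $k(t)$.

Biau, Cadre and Pelletier [2] set out to estimate $k(t)$ by a simple computation that avoids reconstructing $\mathcal L(t)$. They keep the observations at which a preliminary density estimator is at least $t$, join those within distance $r_n$, and count the components of the graph. They prove consistency in fixed dimension. Finite-sample and minimax results followed (Chaudhuri and Dasgupta [7], Steinwart [23], Wang, Lu and Rinaldo [24]).

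All these guarantees require a sample size exponential in $d$, or in the dimension of a manifold carrying the data (Balakrishnan et al. [1]). Chaudhuri and Dasgupta also prove an exponential lower bound in their model. For neighborhood graphs the difficulty is elementary. If $f\le A$, the probability that some two of $n$ observations are within distance 1 is at most $n^2A(2\pi e/d)^{d/2}$, so a graph of bounded radius typically has no edges at all. Computation is a second obstacle, since counting components of sets defined by polynomials is intractable in general (Bürgisser and Cucker [5]; see also Majumdar [16]). Guarantees polynomial in $d$ are known for mixture models, such as Gaussian mixtures (Gassiat and Naulet [10]) or components with well-separated means (Kothari, Steinhardt and Steurer [15]).

We show that, for bounded densities on the unit cube with separated clusters of non-negligible mass, both obstacles disappear once *thin bridges* are excluded. A thin bridge is a neck of tiny volume that holds a cluster together, and we exclude it by a Poincaré inequality. Let $\delta$ be the scale of separation, and keep the other constants of Section 2 fixed and known. Then $k(t)$ can be found from $d^{O(\delta^{-2}\log^2(2/\delta))}$ observations in polynomial time. For small $\delta$ and large $d$, no method can replace the exponent by one of smaller order than $\delta^{-2}$. To our knowledge, this is the first guarantee polynomial in $d$ for Hartigan's clusters with neither a prescribed shape nor a low-dimensional structure.

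Several ingredients are borrowed.

- Spectral clustering on an estimated level set was studied by Pelletier and Pudlo [18]. Spectral conditions expressing that a cluster cannot be divided appear in Schiebinger, Wainwright and Yu [22] and in García Trillos, Hoffmann and Hosseini [9].
- Replacing a graph Laplacian by an empirical Dirichlet form on a space of smooth functions is the approach of Pillaud-Vivien et al. [20] and of Cabannes and Bach [6].
- Dimension-free approximation by low-degree functions underlies the learning results of Klivans, O'Donnell and Servedio [13], Kontonis, Tzamos and Zampetakis [14], and Bizeul and Klartag [3].
- Our matrix constraint is modeled on the relaxation of $k$-means by Peng and Wei [19].

The difficulty specific to our problem is that a polynomial sample gives a density estimate that is accurate only outside a small set. That set may create false clusters or cut true ones. We deal with it by truncating the Dirichlet and mass forms in a way that keeps the program convex. For the lower bound, we hide a valley along a random Lipschitz hypersurface whose heights at the sample points are almost independent.

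Section 2 gives the assumptions and defines the estimator. Section 3 states and proves the upper and lower bounds. Three analytic results are collected in Appendix A.

## 2 Notation and assumptions

Let $f$ be a density on $Q=[0,1]^d$, let $\mu$ be its law, and let $\lambda$ be Lebesgue measure. We suppose that $\mathcal L=\mathcal L(t)$ is closed and nonempty, and we denote its components by $\mathcal C_1,\dots,\mathcal C_k$, with $k=k(t)$. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|$ is the operator norm.

The statistician knows positive constants $A,\sigma,w,a,\delta$, with $\delta\le1$. Fix $\Lambda\ge 2+A+\sigma+1/w+1/a+1/\delta$, and set
$$\varepsilon=\Lambda^{-c_0},\qquad B=\frac{36}{w^2\delta^2},\qquad s=\frac{\delta^2}{512\log(1/\varepsilon)},\qquad \ell=\Big\lceil \frac{52\log^2(1/\varepsilon)}{\delta^{2}}\Big\rceil .$$
Here $c_0$ is an absolute constant, chosen in Section 3. These choices give
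$$e^{-\delta^2/(256s)}=\varepsilon^2,\qquad e^{-2\pi^2s\ell}\le\varepsilon^2. \tag{2.1}$$

**Assumption 1** The density satisfies $f\le A$.

**Assumption 2** For every cluster $\mathcal C_i$:

(a) $\mu(\mathcal C_i)\ge w$.

(b) For every function $g$ of class $\mathcal C^1$ on $\mathbb R^d$,
$$\min_{c\in\mathbb R}\int_{\mathcal C_i}(g-c)^2\,d\mu\le\sigma^2\int_{\mathcal C_i}|\nabla g|^2\,d\mu .$$

**Assumption 3** One of the following two conditions holds.

(a) *Valleys.* The density is $(a/\delta)$-Lipschitz on $Q$, distinct clusters lie in distinct components of $\mathcal L(t-a)$, and $\mu(\mathcal C_i\cap\mathcal L(t+a))\ge w$ for every $i$.

(b) *Gaps.* Distinct clusters are at distance at least $\delta$, and $\mu(Q\setminus\mathcal L)\le\varepsilon$.

Condition 3(a) allows shallow valleys and a large mass outside the clusters. Condition 3(b) requires no continuity of $f$.

In fixed dimension, these hypotheses are close to those of [2]. Suppose that $f$ is $\mathcal C^1$ on $Q$, that $\mathcal L$ lies in the interior of $Q$, and that $\nabla f\ne0$ on $\{f=t\}$. Then Assumptions 1, 2 and 3(a) hold for some constants. Our interest is in families of densities for which the constants do not depend on $d$. For example, appending independent uniform coordinates only replaces $\sigma$ by $\max(\sigma,1/\pi)$. A convex cluster satisfies 2(b) with $\sigma$ depending only on $A,t,w$, by the stability results of Milman [17]. Regions bounded by Lipschitz graphs appear in the proof of Theorem 3.2.

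We now define the estimator. For $j\in\{0,1,\dots\}^d$, let
$$e_j(x)=\prod_{p:\,j_p\ne0}\sqrt2\cos(\pi j_px_p).$$
These functions form an orthonormal basis of $L^2(Q,\lambda)$. Let $e(x)\in\mathbb R^D$ be the vector of those $e_j(x)$ with $|j|^2\le\ell$. Since $2^{\min(\ell,d)}\le D\le(d+1)^\ell$, we have
$$e_j^2\le D,\qquad |e|^2\le D^2,\qquad \sum_{p=1}^d|\partial_pe|^2\le\pi^2\ell D^2 \tag{2.2}$$
for these indices. Let $\mathcal K$ be the set of positive semidefinite $D\times D$ matrices with trace at most $B$. For $K\in\mathcal K$, put
$$m_K=e^\top Ke,\qquad v_K=\sum_{p=1}^d(\partial_pe)^\top K\,\partial_pe .$$
If $K=\sum_r\gamma_r\gamma_r^\top$ and $g_r=\gamma_r\cdot e$, then $m_K=\sum_r g_r^2$ and $v_K=\sum_r|\nabla g_r|^2$.

Let $X_1,\dots,X_n$ be an i.i.d. sample from $f$. Under 3(a), let $f_n$ be any estimator of $f$ independent of this sample, and set
$$S^+=\{f_n\ge t+a/4\},\qquad S^-=\{f_n\ge t-a/4\}.$$
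Under 3(b), no preliminary estimator is needed and we set $S^+=S^-=Q$. Define
$$\Psi_K=\mathbf 1_{S^+}\min(m_K,B)-2\sigma^2\Big[\mathbf 1_{S^-}v_K+\mathbf 1_{Q\setminus S^-}(v_K-B)_+\Big],$$
$$\Phi_n(K)=\frac1n\sum_{i=1}^n\Psi_K(X_i),\qquad M_n=\frac1n\sum_{i=1}^n\mathbf 1_{S^+}(X_i)\,e(X_i)e(X_i)^\top .$$
Let $K_n$ maximize $\Phi_n$, to within $\varepsilon$, over
$$\mathcal K_n=\{K\in\mathcal K: M_n^{1/2}KM_n^{1/2}\preceq I\}.$$
Our estimator $k_n(t)$ is the integer nearest to $\Phi_n(K_n)$.

Informally, the program collects orthonormal functions that are almost constant on each cluster, and it earns one unit for each. The truncations at $B$ prevent it from exploiting small sets on which $f_n$ is wrong.

The objective is concave and piecewise linear in $K$. The set $\mathcal K_n$ is convex and contains every $K$ with $0\preceq K\preceq D^{-2}I$. Hence, once $f_n$ has been evaluated at the sample points, the ellipsoid method [11] computes $K_n$ in a number of operations polynomial in $n$, $D$ and $\Lambda$.

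## 3 Main results

**Theorem 3.1** *There are absolute constants $c_0,c_1$ with the following property. Suppose that Assumptions 1, 2 and 3 hold, and let*
$$N=(d+1)^{c_1\delta^{-2}\log^2\Lambda}.$$
*Then, for all $d$ and $n$,*
$$\mathbb P\big(k_n(t)\ne k(t)\big)\le3e^{-n/N}+\mathbb P\Big(\mu\{|f_n-f|>a/4\}>\varepsilon\Big),$$
*where the last term is absent under 3(b). Outside an event whose probability obeys the same bound, the map $F_n=K_n^{1/2}e$ also separates the clusters: there are points $z_1,\dots,z_k$, at mutual distance at least 1, such that*
$$\mu\{x\in\mathcal C_i:|F_n(x)-z_i|>1/10\}\le w/\Lambda,\qquad i=1,\dots,k.$$

The theorem of [2] asks that $f_n$ be uniformly accurate and that its gradient stay away from zero near $\{f=t\}$. Here accuracy in measure is enough, and it can be reached with polynomially many observations. As an example, take a second independent sample $X'_1,\dots,X'_n$, and let
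$$f_n=\sum_{|j|^2\le\ell}e^{-\pi^2s|j|^2}\,\hat f_j\,e_j,\qquad \hat f_j=\frac1n\sum_{i=1}^ne_j(X_i'). \tag{3.1}$$

**Corollary 3.1** *Under Assumptions 1, 2 and 3(a), the choice (3.1) gives $\mathbb P(k_n(t)\ne k(t))\le6e^{-n/N}$. The whole procedure takes time polynomial in $n$ and $N$.*

For the converse, fix $A=\sigma=2$, $t=1/2$ and $a=w=1/4$, and take the smallest permitted $\Lambda$. Let $\mathcal F_a$ and $\mathcal F_b$ be the classes of densities that satisfy Assumptions 1 and 2, together with 3(a) and 3(b) respectively.

**Theorem 3.2** *There are absolute constants $c_2,\delta_0>0$ with the following property. Let $d\ge2$, $\delta\le\delta_0$ and $q=\min(d-1,\lfloor c_2\delta^{-2}\rfloor)$. For $\mathcal F=\mathcal F_a$ or $\mathcal F_b$, every estimator $\hat k$ based on $n$ observations satisfies*
$$\sup_{f\in\mathcal F}\mathbb P\big(\hat k\ne k(t)\big)\ge\frac12-\frac{3n}2\Big(\frac q{2(d-1)}\Big)^{q/2}.$$

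**Corollary 3.2** *Let $n^*$ be the least sample size at which some estimator has error probability at most $1/4$ throughout $\mathcal F_a$, or throughout $\mathcal F_b$. There are absolute constants $c,C>0$ such that, for $\delta\le\delta_0$ and $d\ge\delta^{-4}$,*
$$d^{\,c\,\delta^{-2}}\le n^*\le d^{\,C\delta^{-2}\log^2(1/\delta)}.$$

The next statement shows that the Poincaré inequality is what makes a polynomial bound possible.

**Proposition 3.1** *Let $d\ge2$ and $\delta\le\delta_0$. If Assumption 2(b) is removed from the definition of $\mathcal F_a$, every estimator has worst-case error probability at least $\frac12-\frac n2(67\delta/\sqrt d)^d$.*

**Remark** We do not know the exact exponent within the factor $\log^2(1/\delta)$, and our constants are too large for practical use. Assumption 1 is also a real restriction in high dimension, since it forces each cluster to have volume at least $w/A$. For fixed $\delta$, the bound $N$ remains quasi-polynomial when $\Lambda$ grows polynomially with $d$. It gives no improvement when $A$ is exponential in $d$.

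The proof of Theorem 3.1 rests on three lemmas. Call the pair $(S^+,S^-)$ *admissible* if there are Borel sets $U_0,\,U_1\supset\mathcal C_1,\dots,U_k\supset\mathcal C_k$ in $Q$, at mutual distance at least $\delta$ and with union $U$, such that
$$\mu(S^+\setminus\mathcal L),\ \ \mu(\mathcal L\setminus S^-),\ \ \mu(S^-\setminus U)\ \le\varepsilon,\qquad p_i:=\mu(S^+\cap\mathcal C_i)\ge w/2 .$$
The set $U_0$ may be empty.

**Lemma 3.1** *Under Assumptions 2 and 3(b), the pair $(Q,Q)$ is admissible. Under 3(a), the pair $(S^+,S^-)$ is admissible whenever $E=\{|f_n-f|>a/4\}$ satisfies $\mu(E)\le\varepsilon\le w/2$.*

**Proof** Under 3(b), take $U_0=\emptyset$ and $U_i=\mathcal C_i$.

Under 3(a), let $U_i$ be the part of $\mathcal L(t-a/2)$ in the component of $\mathcal L(t-a)$ that contains $\mathcal C_i$. Let $U_0$ be the rest of $\mathcal L(t-a/2)$. A segment joining two different sets $U_i$ passes through a point where $f<t-a$. By the Lipschitz condition, its length is at least $2(a/2)/(a/\delta)=\delta$. Finally, the four sets
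$$S^+\setminus\mathcal L,\qquad\mathcal L\setminus S^-,\qquad S^-\setminus\mathcal L(t-a/2),\qquad\mathcal L(t+a)\setminus S^+$$
are all contained in $E$. $\square$

We now condition on $f_n$ and write
$$\Phi(K)=\int\Psi_K\,d\mu,\qquad M=\int_{S^+}ee^\top d\mu,\qquad b_i=p_i^{-1/2}\int_{S^+\cap\mathcal C_i}e\,d\mu .$$
Let $W_K$ be the $k\times k$ matrix with entries $b_i^\top Kb_j$. Note that $k\le1/w$.

A quantity is called *negligible* if its absolute value is at most $\Lambda^c\varepsilon^{1/c}$, for an absolute constant $c$ that does not depend on $c_0$. Only finitely many such bounds occur below. We choose $c_0$ so large that each of them is at most $\Lambda^{-10}$.

**Lemma 3.2** *Suppose that Assumption 2 holds, that $(S^+,S^-)$ is admissible, and that $\|M_n-M\|\le\varepsilon$. Then every $K\in\mathcal K_n$ satisfies $W_K\preceq(1+B\varepsilon)I$ and*
$$\Phi(K)\le\operatorname{tr}W_K-\sigma^2\int_{\mathcal L}v_K\,d\mu+(1+2\sigma^2)B\varepsilon .$$

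**Proof** The functions $p_i^{-1/2}\mathbf 1_{S^+\cap\mathcal C_i}$ are orthonormal in $L^2(\mu)$, so Bessel's inequality gives $\sum_ib_ib_i^\top\preceq M$. Therefore
$$\|W_K\|\le\|K^{1/2}MK^{1/2}\|\le\|K^{1/2}M_nK^{1/2}\|+B\varepsilon\le1+B\varepsilon .$$

For $g=\gamma\cdot e$, Assumption 2(b) yields
$$\int_{S^+\cap\mathcal C_i}g^2\,d\mu=(\gamma\cdot b_i)^2+\min_c\int_{S^+\cap\mathcal C_i}(g-c)^2\,d\mu\le(\gamma\cdot b_i)^2+\sigma^2\int_{\mathcal C_i}|\nabla g|^2\,d\mu .$$
Sum over $i$ and over a decomposition $K=\sum_r\gamma_r\gamma_r^\top$. Since $\mu(S^+\setminus\mathcal L)\le\varepsilon$, we obtain
$$\int_{S^+}\min(m_K,B)\,d\mu\le\operatorname{tr}W_K+\sigma^2\int_{\mathcal L}v_K\,d\mu+B\varepsilon .$$
Since $v_K\le B+(v_K-B)_+$ and $\mu(\mathcal L\setminus S^-)\le\varepsilon$, we also have
$$\int_{S^-}v_K\,d\mu+\int_{Q\setminus S^-}(v_K-B)_+\,d\mu\ge\int_{\mathcal L}v_K\,d\mu-B\varepsilon .$$
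These two inequalities give the claim. $\square$

**Lemma 3.3** *Suppose that Assumptions 1 and 2 hold, that $(S^+,S^-)$ is admissible, and that $\|M_n-M\|\le\varepsilon$. Then some $K^*\in\mathcal K_n$ satisfies $\Phi(K^*)\ge k-\eta$, with $\eta$ negligible.*

**Proof** Let $G_i$ and $g_i=\gamma_i\cdot e$ be given by Proposition A.2. We have $\mu\le A\lambda$, and $\mathbf 1_{U_i}=\mathbf 1_{\mathcal C_i}$ on $\mathcal L$. The sets $S^+\setminus\mathcal L$ and $S^-\setminus U$ have mass at most $\varepsilon$, and on them we use the bounds $0\le G_i\le1$ and $|\nabla G_i|\le3/\delta$. It follows that
$$\int_{S^+}(g_i-\mathbf 1_{\mathcal C_i})^2d\mu,\qquad\int_{S^-}|\nabla g_i|^2d\mu,\qquad\int_Q|\nabla(g_i-G_i)|^2d\mu \tag{3.2}$$
are all negligible.

Let $K^0=\sum_i\gamma_i\gamma_i^\top/p_i$. Its trace is at most $2/w^2\le B$. The matrix $M_n^{1/2}K^0M_n^{1/2}$ has the same nonzero eigenvalues as the $k\times k$ matrix with entries
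$$\gamma_i^\top M_n\gamma_j/\sqrt{p_ip_j}.$$
By (3.2) and the bounds $|\gamma_i|\le1$ and $\|M_n-M\|\le\varepsilon$, these entries differ negligibly from those of the identity. Hence $K^*=K^0/(1+\rho)$ belongs to $\mathcal K_n$ for some negligible $\rho\ge0$.

We examine the three terms of $\Phi(K^*)$. On $S^+$, the function $m_{K^*}$ is within negligible $L^1(\mu)$ distance of $\sum_i\mathbf 1_{\mathcal C_i}/p_i$. The latter is at most $2/w\le B$ and has integral $k$ over $S^+$. So the first term differs negligibly from $k$. The second term is negligible by (3.2). For the third,
$$v_{K^*}\le\sum_i\frac2{p_i}|\nabla G_i|^2+\sum_i\frac2{p_i}|\nabla(g_i-G_i)|^2\le B+\frac4w\sum_i|\nabla(g_i-G_i)|^2,$$
so $\int(v_{K^*}-B)_+\,d\mu$ is negligible too. $\square$

**Proof of Theorem 3.1** By Lemma 3.1, it suffices to work conditionally on an admissible pair $(S^+,S^-)$. Introduce the event
$$\Omega_n=\Big[\sup_{K\in\mathcal K}|\Phi_n(K)-\Phi(K)|\le\varepsilon\Big]\cap\Big[\|M_n-M\|\le\varepsilon\Big],$$
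and set $R=BD^2(1+2\pi^2\sigma^2\ell)$. By (2.2), $|\Psi_K|\le R$.

The functions $m_K(x)$ and $v_K(x)$ are Frobenius inner products of $K$ with matrices of Frobenius norm at most $D^2$ and $\pi^2\ell D^2$. The Frobenius norm of $K$ is at most $B$. In $\Psi_K$, each of the two functions is composed with a 1-Lipschitz map that vanishes at 0. Symmetrization and the contraction principle [4, Chapter 11] therefore give
$$\mathbb E\sup_{K\in\mathcal K}|\Phi_n(K)-\Phi(K)|\le4R/\sqrt n .$$
A second-moment computation in Frobenius norm gives $\mathbb E\|M_n-M\|\le R/\sqrt n$.

Changing one observation changes either deviation by at most $2R/n$. For $n\ge64R^2/\varepsilon^2$, the bounded differences inequality thus gives $\mathbb P(\Omega_n^c)\le2\exp(-n\varepsilon^2/(8R^2))$. Consequently, for every $n$,
$$\mathbb P(\Omega_n^c)\le3\exp\big(-n\varepsilon^2/(64R^2)\big).$$
Since $D\le(d+1)^\ell$, we have $64R^2/\varepsilon^2\le N$ for a suitable absolute $c_1$.

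On $\Omega_n$, Lemmas 3.2 and 3.3 give
$$k-\eta'\le\Phi_n(K_n)\le\operatorname{tr}W_{K_n}-\sigma^2\int_{\mathcal L}v_{K_n}d\mu+\eta'\le k+\eta'', \tag{3.3}$$
with $\eta'$ and $\eta''$ negligible. Hence $k_n(t)=k$.

It remains to prove the last assertion. By (3.3), both $\sigma^2\int_{\mathcal L}v_{K_n}d\mu$ and $k-\operatorname{tr}W_{K_n}$ are negligible. Since $W_{K_n}\preceq(1+B\varepsilon)I$, the norm $\|W_{K_n}-I\|$ is negligible as well.

Let $z_i=p_i^{-1/2}K_n^{1/2}b_i$, which is the $\mu$-mean of $F_n$ over $S^+\cap\mathcal C_i$. For $i\ne j$, the quantity $|z_i-z_j|^2$ differs negligibly from $1/p_i+1/p_j\ge4$. Applying Assumption 2(b) to each coordinate of $F_n$ shows that $\min_z\int_{\mathcal C_i}|F_n-z|^2d\mu$ is negligible. Because $p_i\ge w/2$, the minimizer is at negligible distance from $z_i$. Markov's inequality completes the proof. $\square$

**Proof of Corollary 3.1** Let $T_s$ be the operator defined in Appendix A. By Proposition A.1 and (2.1),
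$$\lambda\{|T_sf-f|>a/8\}\le2\varepsilon^2 .$$
By Hoeffding's inequality and (2.2), all the coefficients $\hat f_j$ are within $\varepsilon/\sqrt D$ of their means, except with probability $2D\exp(-n\varepsilon^2/(2D^2))$. After enlarging $c_1$, this probability is at most $3e^{-n/N}$.

On the good event, (2.1) and $\int f^2d\lambda\le A$ give $\int(f_n-T_sf)^2d\lambda\le(A+1)\varepsilon^2$. By Chebyshev's inequality,
$$\mu\{|f_n-f|>a/4\}\le A\big(2+64(A+1)/a^2\big)\varepsilon^2,$$
which is at most $\varepsilon$ when $c_0$ is large enough. $\square$

**Proof of Theorem 3.2** Let $C_1\ge2$ be the constant of Proposition A.3. Set $c_2=(40C_1)^{-2}$ and $\delta_0=\min(1/400,\sqrt{c_2})$, so that $q\ge1$. Put $m=d-1$ and write $x=(z,y)\in[0,1]\times[0,1]^m$.

*The densities.* Let $\beta(u)=(1-|u|)_+$ for $\mathcal F_a$, and $\beta=\mathbf 1_{(-1,1)}$ for $\mathcal F_b$. With $h=40\delta$ and $|u|\le h$, define
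$$\kappa(z\mid u)=\alpha\Big[1-\beta\Big(\frac{z-1/2-u}{8\delta}\Big)\Big].$$
The normalizing constant $\alpha\in[1,1.05]$ makes this a density on $[0,1]$, and it does not depend on $u$. For a 1-Lipschitz function $H:[0,1]^m\to[-h,h]$, and for $V$ uniform on $[-h,h]$, let
$$f_H(z,y)=\kappa(z\mid H(y)),\qquad f_0(z,y)=\mathbb E\,\kappa(z\mid V).$$

Since $8\delta\int\beta/(2h)\le1/5$, we have $0.8\le f_0\le1.05$. Thus $f_0$ has the single cluster $Q$. It satisfies Assumption 2(b), because the Poincaré constant of $Q$ under $\lambda$ is $\pi^{-2}$.

The density $f_H$ vanishes on the graph $z=1/2+H(y)$. It has two clusters, one on each side of this graph. The lower cluster has the form $\{z\le T(y)\}$, where $T$ is 1-Lipschitz with values in $[1/3,2/3]$. It is the image of $Q$ under $\Theta(u,y)=(uT(y),y)$. This map has Jacobian $T$, and its differential has norm at most 2. On the cluster, $1/2\le f_H\le1.05$. Applying the Poincaré inequality of $Q$ to $g\circ\Theta$ gives Assumption 2(b) with constant
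$$1.05\cdot\tfrac23\cdot\pi^{-2}\cdot4\cdot3\cdot2<4 .$$
The upper cluster is treated in the same way. Each cluster contains a slab of volume at least $0.38$ on which $f_H=\alpha\ge3/4$.

For the first choice of $\beta$, both $f_0$ and $f_H$ are Lipschitz with constant $1.05\sqrt2/(8\delta)\le a/\delta$. For the second, neither has mass outside its level set, and the two clusters of $f_H$ are at distance at least $16\delta/\sqrt2$. Hence $f_0$ and every $f_H$ belong to $\mathcal F$.

*The random valley.* Let $p$ be the Gaussian field of Proposition A.3, and let $\mathcal J$ be its set of frequencies. Define
$$\mathcal G=\Big\{y\in[0,1]^m:\sup_{|u|\le1}|\nabla p(y+u)|\le C_1\sqrt q\Big\}.$$
Let $\psi(r)=2\,\mathbb P(\xi\le r)-1$, with $\xi$ standard normal. Then $\psi$ is 1-Lipschitz, and $\psi(\xi)$ is uniform on $[-1,1]$.

On $\mathcal G$, the function $\psi\circ p$ is $C_1\sqrt q$-Lipschitz. For points within distance 1, this follows from the definition of $\mathcal G$. For the other pairs, it follows from $|\psi|\le1$. As $hC_1\sqrt q\le1$, the function
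$$H(y)=\min\Big(h,\ \inf_{y'\in\mathcal G}\big[h\psi(p(y'))+|y-y'|\big]\Big)$$
is 1-Lipschitz, takes values in $[-h,h]$, and equals $h\psi\circ p$ on $\mathcal G$.

*Comparison of the samples.* Draw $p$, and then draw $n$ observations $(Z_i,Y_i)$ from $f_H$. The $Y_i$ are uniform and independent of $p$. Given $p$ and the $Y_i$, the $Z_i$ are independent with densities $\kappa(\cdot\mid H(Y_i))$. We modify this law in two steps.

First, replace each $H(Y_i)$ by $h\psi(p(Y_i))$. By Proposition A.3, this changes the law by at most $ne^{-m}$ in total variation.

Second, given the $Y_i$, the vector $(p(Y_i))_{i\le n}$ has a law $\mathcal N(0,\Sigma)$ with unit diagonal. Replace it by an independent $\mathcal N(0,I)$ vector. If $\|\Sigma-I\|_F\le1/2$, the Kullback divergence of the first law from the second is at most $\|\Sigma-I\|_F^2/2$. By Pinsker's inequality, their total variation distance is therefore at most $2\|\Sigma-I\|_F$ in all cases. Proposition A.3 gives $\mathbb E\|\Sigma-I\|_F\le n|\mathcal J|^{-1/2}$.

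After these two steps, the observations are i.i.d. from $f_0$. Since $|\mathcal J|\le3^m$, the total change is at most $3n|\mathcal J|^{-1/2}$. But $k(t)=1$ for $f_0$, whereas $k(t)=2$ for every $f_H$. So the worst-case error probability of any estimator is at least $(1-3n|\mathcal J|^{-1/2})/2$. It remains to note that $|\mathcal J|=2^q\binom mq\ge(2m/q)^q$. $\square$

**Proof of Corollary 3.2** For the upper bound, take $n=\lceil4N\rceil$ in Theorem 3.1 and Corollary 3.1. If $d\ge\delta^{-4}$, then $q=\lfloor c_2\delta^{-2}\rfloor\le\sqrt d/6400$. Theorem 3.2 then gives
$$n^*\ge\tfrac16\big(6400\sqrt d\big)^{q/2}\ge d^{q/4}. \qquad\square$$

**Proof of Proposition 3.1** Let $f=f_H$, with $H=0$ and $\beta(u)=(1-|u|)_+$. Let $x_0$ be the center of $Q$, and put
$$b(x)=\min\Big(1,\Big(2-\frac{|x-x_0|}{8\delta}\Big)_+\Big),\qquad \tilde f=\frac{\max(f,b)}{\int\max(f,b)\,d\lambda}.$$
The denominator exceeds 1 by at most the volume of a ball of radius $16\delta$. This volume is at most $\min(0.01,(67\delta/\sqrt d)^d)$, and it also bounds the total variation distance between $f$ and $\tilde f$.

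The level set of $\tilde f$ consists of two slabs and a ball that meets both, so it is connected. Assumptions 1, 2(a) and 3(a) hold for both densities. Their numbers of clusters are 2 and 1, and their $n$-fold products are within $n(67\delta/\sqrt d)^d$ in total variation. $\square$

## A Analytic results

Let $\theta:\mathbb R^d\to Q$ be the map that is the identity on $Q$, and is even and 2-periodic in each coordinate. It is 1-Lipschitz. With $Z$ a standard Gaussian vector, define
$$T_su(x)=\mathbb E\,u\big(\theta(x+\sqrt{2s}\,Z)\big).$$
Then $T_se_j=e^{-\pi^2s|j|^2}e_j$. A Lipschitz function $u=\sum_ju_je_j$ satisfies $\int_Q|\nabla u|^2d\lambda=\pi^2\sum_j|j|^2u_j^2$.

Let $X$ be uniform on $Q$ and independent of $Z$, and put $Y=\theta(X+\sqrt{2s}\,Z)$. The first result adapts the argument of Maurey and Pisier [21] to the torus.

**Proposition A.1** *If $u$ is $L$-Lipschitz on $Q$ and $b>0$, then both $\mathbb P(|u(Y)-u(X)|\ge b)$ and $\lambda\{|T_su-u|\ge b\}$ are at most $2\exp(-b^2/(4sL^2))$.*

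**Proof** Let $\tilde u=u\circ\theta$, and let $\tilde X$ be uniform on $\mathbb R^d/2\mathbb Z^d$ and independent of $Z$. By the symmetry of $Z$, the variable $u(Y)-u(X)$ has the same law as $\tilde u(\tilde X+\sqrt{2s}\,Z)-\tilde u(\tilde X)$.

Suppose first that $\tilde u$ is smooth. This difference then equals
$$\int_0^1\sqrt{2s}\;\nabla\tilde u\big(\tilde X+r\sqrt{2s}\,Z\big)\cdot Z\,dr .$$
For each $r$, the point $\tilde X+r\sqrt{2s}\,Z$ is uniform on the torus and independent of $Z$. Jensen's inequality thus gives
$$\mathbb E\,e^{\tau(u(Y)-u(X))}\le e^{\tau^2sL^2},\qquad\tau\in\mathbb R .$$
Mollification extends this bound to Lipschitz $\tilde u$. By the conditional Jensen inequality, it also holds for $T_su(X)-u(X)$. Chernoff's bound gives both claims. $\square$

**Proposition A.2** *Let $U_0,\dots,U_k$ be Borel subsets of $Q$ at mutual distance at least $\delta$, with union $U$, and suppose that $U_1,\dots,U_k$ are nonempty. For each $i\ge1$, there are a smooth function $G_i:Q\to[0,1]$ with $|\nabla G_i|\le3/\delta$, and a function $g_i=\gamma_i\cdot e$ with $|\gamma_i|\le1$, such that*
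$$\int_U\Big[(G_i-\mathbf 1_{U_i})^2+\frac{\delta^2}9|\nabla G_i|^2\Big]d\lambda\le4\varepsilon^2,$$
$$\int_Q\Big[(g_i-G_i)^2+\frac{\delta^2}9|\nabla(g_i-G_i)|^2\Big]d\lambda\le2\varepsilon^2 .$$

**Proof** Let $u=\operatorname{dist}(\cdot,U_i)$ and $\varphi=\min(1,(2-3u/\delta)_+)$. Take $G_i=T_s\varphi$, and let $g_i$ be the orthogonal projection of $G_i$ on the span of the $e_j$ with $|j|^2\le\ell$.

We have $0\le\varphi\le1$ and $|\nabla\varphi|\le3/\delta$. This gives the bounds on $G_i$, $\nabla G_i$ and $\gamma_i$. Every coefficient discarded by the projection has been multiplied by a factor at most $e^{-\pi^2s\ell}\le\varepsilon$, and the second inequality follows.

For the first inequality, let
$$\chi(x)=\mathbb P\big(|u(Y)-u(x)|\ge\delta/3\ \big|\ X=x\big).$$
By Proposition A.1 and (2.1), $\int\chi\,d\lambda\le2e^{-\delta^2/(36s)}\le2\varepsilon^2$.

If $x\in U$, then either $u(x)=0$ or $u(x)\ge\delta$. So, unless $|u(Y)-u(x)|\ge\delta/3$, the function $\varphi$ equals $\mathbf 1_{U_i}(x)$ in a neighborhood of $Y$. Hence
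$$|G_i(x)-\mathbf 1_{U_i}(x)|\le\chi(x),\qquad|\nabla G_i(x)|\le3\chi(x)/\delta .$$
Since $\chi^2\le\chi$, the result follows. $\square$

**Proposition A.3** *Let $1\le q\le m$, and let $\mathcal J$ be the set of vectors in $\{-1,0,1\}^m$ with exactly $q$ nonzero entries. With independent standard normal variables $\xi_j,\xi_j'$, put*
$$p(y)=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}\big(\xi_j\cos(2\pi j\cdot y)+\xi_j'\sin(2\pi j\cdot y)\big).$$
*Then $p$ has unit variance. Its covariance has mean square $1/|\mathcal J|$ at two independent uniform points of $[0,1]^m$. Moreover, there is an absolute constant $C_1\ge2$ such that, for every $y$,*
$$\mathbb P\Big(\sup_{|u|\le1}|\nabla p(y+u)|>C_1\sqrt q\Big)\le e^{-m}.$$

**Proof** The covariance at $y$ and $y'$ is $|\mathcal J|^{-1}\sum_je^{2\pi\mathrm i\,j\cdot(y-y')}$. The first two claims follow, the second by Parseval's identity.

Let $J$ be uniform on $\mathcal J$. Its nonzero entries have independent symmetric signs, so
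$$\mathbb E(J\cdot v)^2=\frac qm|v|^2,\qquad\mathbb E(J\cdot v)^4\le\Big(\frac qm+\frac{3q^2}{m^2}\Big)|v|^4\le\frac{4q}m|v|^4 .$$
Consider the Gaussian process $\zeta(u,v)=v\cdot\nabla p(y+u)$, indexed by $|u|,|v|\le1$. Its variance is at most $4\pi^2q/m$. Its increments satisfy
$$\mathbb E\big(\zeta(u,v)-\zeta(u,v')\big)^2=4\pi^2\frac qm|v-v'|^2,$$
$$\mathbb E\big(\zeta(u,v)-\zeta(u',v)\big)^2\le16\pi^4\,\mathbb E\big[(J\cdot v)^2(J\cdot(u-u'))^2\big]\le64\pi^4\frac qm|u-u'|^2 .$$
They are therefore dominated by the increments of $C\sqrt{q/m}\,(Z\cdot u+Z'\cdot v)$, where $Z,Z'$ are independent standard Gaussian vectors in $\mathbb R^m$ and $C$ is absolute.

The Sudakov–Fernique inequality gives $\mathbb E\sup\zeta\le2C\sqrt q$. By Gaussian concentration, $\sup\zeta$ exceeds its mean by $2\pi\sqrt{2q}$ with probability at most $e^{-m}$. Both inequalities can be found in [8, Chapter 2]. $\square$
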